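\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\SINR}{\mathrm{SINR}}
\newcommand{\rt}{\rho_{\mathrm{true}}}
\newcommand{\rs}{\rho_{\mathrm{SP}}}

\begin{document}

\title{When Selfish Channel State Reporting Costs No Mean Power: Strategy-Proof Linear Precoding in Large Rayleigh-Fading Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multi-antenna base station needs channel state information (CSI) to save power, but a user who cares only about its own signal-to-interference-plus-noise ratio (SINR) may report any channel vector. We determine when this conflict costs nothing. We consider linear precoding over Rayleigh channels as the numbers $M$ of antennas and $K$ of users grow proportionally. Path losses are bounded and have a known distribution, and the power $P$ is measured in the mean. We construct deterministic precoders for which the true report is a dominant strategy, exactly and for every channel realization. They use artificial noise, but no payments, verification or repetition. They reach the least power possible with true CSI whenever each user's SINR $\gamma$ and path loss $\theta$ make $\theta\gamma+\frac PM\frac{\gamma}{1+\gamma}$ equal to a share of $P$ fixed in advance, such as $P/K$. With finitely many public path losses, this covers every feasible SINR profile. With private path losses that have a positive density, no other profile is free. In that case we also bound the least power of any profile from both sides. The bounds meet when no user needs more interference than an isotropic transmission would cause.
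\end{abstract}

\begin{IEEEkeywords}
Energy Efficiency, Precoding, Feedback, Mechanism Design, Massive MIMO
\end{IEEEkeywords}

\section{Introduction}
A base station saves energy by adapting its transmission to the channels of its users. When these channels are measured at the mobiles, the saving depends on reports that the base station cannot check.

M\'eriaux, Valentin, Lasaulce and Kieffer \cite{source} showed how severe this problem is. In their cell, one antenna serves $K$ users on separate subbands, and each user chooses its report to maximize its signal-to-noise ratio. At the unique equilibrium of their energy-efficient algorithm, every user sends the same report and receives the power $P/K$. The feedback carries no information. This raises the question of what a base station can achieve if its rule is designed for selfish users.

We study this question in the multi-antenna downlink, where feedback matters most. A report is now a vector, and a user can distort both its length and its direction. Each report also moves the beams of all other users. Zero-forcing and maximum-ratio transmission with fixed powers give no reason to lie, but at full load both lose an unbounded factor in SINR. The minimum-power precoder does reward lies.

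We show that efficiency and exact truthfulness are compatible in large cells. The reason is that interference sorts the users. A weak user is limited by thermal noise and prefers a strong beam, even with more interference. A strong user prefers to be protected from interference. The equal split of \cite{source} then becomes
\begin{equation}\label{eq:intro}
\theta_k\gamma_k+\frac PM\,\frac{\gamma_k}{1+\gamma_k}=\frac PK ,
\end{equation}
where $\theta_k$ is the path loss and $\gamma_k$ the SINR of user $k$. This operating point is Pareto optimal in the large-system limit, and it can be reached with every user revealing its whole channel vector.

\subsection{Contributions}
All results concern linear precoding with artificial noise over Rayleigh channels. Performance is asymptotic and power is a mean. The incentive guarantees are exact at each system size.
\begin{enumerate}
\item We construct deterministic strategy-proof precoders that attain \eqref{eq:intro}, or any other split into fixed shares, with the least power possible under true CSI (Theorem~\ref{th:free}). If the path losses are public and take finitely many values, selfish reporting costs nothing for any SINR profile (Corollary~\ref{cor:public}).
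\item For private path losses with a positive density, we prove that fixed shares are the only profiles for which selfish reporting costs nothing (Theorem~\ref{th:free}).
\item Under the same assumption, we give an integral formula that every attainable profile obeys, and we bound its least power from both sides (Theorem~\ref{th:power}). The bounds give a closed form when the required interference stays below the power per antenna.
\end{enumerate}

\subsection{Paper Structure}
Sec.~\ref{sec:rel} reviews earlier work and Sec.~\ref{sec:model} gives the model. Sec.~\ref{sec:true} treats true CSI and collects the random matrix estimates. Sec.~\ref{sec:game} states the main results and proves the converse. The precoder is built in Sec.~\ref{sec:alg}, and Sec.~\ref{sec:num} compares it with the two classical rules.

\section{Related Work and Novelty}\label{sec:rel}
The first related field is wireless resource allocation with untrusted reports. Besides \cite{source}, Kavitha et al.\ \cite{kavitha} study scalar reports to a scheduler and enforce honesty through the history of play. For several antennas, Mukherjee and Swindlehurst \cite{poison}, Tung et al.\ \cite{tung} and Zhang et al.\ \cite{zhang} quantify the damage that false CSI does to given precoders and schedulers, and \cite{tung} also proposes a defense. Hong and Garcia \cite{hong} obtain truthful reports in OFDMA networks through payments. Boche, Naik and Alpcan \cite{boche} establish limits on rules that are both non-manipulable and Pareto optimal in interference-coupled systems. We know of no earlier precoder without payments that is strategy-proof in the channel vectors and asymptotically optimal at a fixed positive load and a fixed power per antenna.

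The second field is large-system analysis with true CSI. The term $\gamma/(1+\gamma)$ is the effective bandwidth of Tse and Hanly \cite{tse}. Our benchmark, Proposition~\ref{pr:true}, is the known minimum-power formula; see Sanguinetti et al.\ \cite{sang} for the downlink.

Several ideas come from mechanism design. Our integral formula is an envelope condition in the manner of Myerson \cite{myerson}. Artificial noise, familiar from secrecy \cite{goel}, acts like the burnt money of Hartline and Roughgarden \cite{hartline}. Testing whether a long report is statistically typical follows Jackson and Sonnenschein \cite{jackson}. Hammond \cite{hammond} showed that efficiency and incentives force fixed budgets in continuum economies, and Theorem~\ref{th:free}(b) is a physical counterpart. Kovalenkov \cite{kov} and Hashimoto \cite{hashimoto} give exactly truthful approximations in large finite markets. Their constructions do not apply here. The dimension of a report grows with the number of users, and the interference that a user suffers consists of the signals of the others. A single report also changes the transmit covariance by a non-vanishing amount in operator norm.

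\section{System Model}\label{sec:model}
\subsection{Wireless Scenario}
A base station with $M$ antennas serves $K$ single-antenna users, with $K/M\to\beta\in(0,\infty)$. It chooses an \emph{outcome}: beams $w_1,\dots,w_K\in\mathbb C^M$ and a transmit covariance $Q\succeq\sum_kw_kw_k^*$. The difference is sent as artificial noise, and the power is $\tr Q$. User $k$, with channel $h_k$, obtains
\[
\SINR_k=\frac{|h_k^*w_k|^2}{1+h_k^*(Q-w_kw_k^*)h_k}.
\]
We write a nonzero channel as $h=u/\sqrt\theta$ with $\|u\|=1$, and identify $h$ with $(u,\theta)$. Then
\[
\SINR_k=\frac{\mathsf S_k}{\theta_k+\mathsf I_k},\qquad \mathsf S_k=|u_k^*w_k|^2,\quad \mathsf I_k=u_k^*Qu_k-\mathsf S_k .
\]

Users belong to finitely many public classes with limiting proportions $\pi_i>0$. A single class is allowed. A user of class $i$ has a path loss $\vartheta_k$ drawn from a known law $\mu_i$ on $\Theta_0=[\theta_{\min},\theta_{\max}]\subset(0,\infty)$, and $h_k\sim\mathcal{CN}(0,\Id/(M\vartheta_k))$. Users are independent. Thus $u_k$ is uniform and independent of $\theta_k$, and $\max_k|\theta_k-\vartheta_k|\to0$ in probability. The path losses are \emph{diffuse} if every $\mu_i$ has a positive density on $\Theta_0$.

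Every function of $\theta$ below may also depend on the class, which we leave implicit. We put
\[
\av f=\beta\sum_i\pi_i\int f\,d\mu_i ,
\]
the limit of $M^{-1}\sum_kf(\vartheta_k)$. Matrix norms are operator norms unless marked $F$ for Frobenius.

\subsection{Power and Energy Efficiency of the Cell}
A \emph{precoder} is a Borel map from the reports $H=(h_1,\dots,h_K)\in(\mathbb C^M)^K$ to outcomes. A \emph{profile} is a continuous function $\gamma>0$ on $\Theta_0$, and we write $s=\gamma/(1+\gamma)$. A sequence of precoders \emph{attains $\gamma$ with power $\rho$} if, under true reports,
\[
\limsup\frac{\mathbb E\tr Q}{M}\le\rho
\quad\text{and}\quad
\frac1K\sum_k\Pr\bigl(|\SINR_k-\gamma(\vartheta_k)|>\xi\bigr)\to0\quad\text{for all }\xi>0 .
\]
Thus $\rho$ stands for $P/M$. Let $\rt(\gamma)$ be the infimum of such $\rho$, with $\inf\emptyset=\infty$.

With a continuous throughput function $f$ and a circuit power $\rho_c$ per antenna, the cell delivers $\av{f(\gamma)}/(\rho+\rho_c)$ bit/Joule. We use this ratio of totals, rather than the sum of per-user ratios of \cite{source}, because artificial noise belongs to no single user. The energy efficiency of a profile is then determined by its least power.

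\section{Energy-Efficient Precoding with True CSI}\label{sec:true}
\subsection{A Family of Precoders}
Let $\Theta=[\theta_-,\theta_+]\subset(0,\infty)$ contain $\Theta_0$ in its interior. Fix continuous functions $r\in(0,1]$, $S>0$ and $n\ge0$ on $\Theta$ with $\av{(1-r)^2}<1$. Put
\begin{equation}\label{eq:par}
m=\frac1r-1,\qquad \lambda=1-\av{1-r},\qquad \rho_0=\frac{\av{S+n}}{1-\av{(1-r)^2}} .
\end{equation}
The number $\lambda$ may be negative. For a list $J$ of reports, write $r_i=r(\theta_i)$ and so on, let $U_J$ have the columns $u_i$, and put
\[
G_J=\Bigl(\lambda\Id+\sum_{i\in J}m_iu_iu_i^*\Bigr)^{-1},\qquad
B_J=\sum_{i\in J}\frac{S_i+n_i}{r_i^2}\,G_Ju_iu_i^*G_J .
\]
The \emph{nominal beam} of user $i$ is $\sqrt{S_i}\,G_Ju_i/r_i$. The covariance $B_J$ consists of these beams and of noise sent along them.

A list is \emph{bounded} by $C$ if all $\theta_i\in\Theta$, $\|U_J\|\le C$ and $0\prec G_J\preceq C\Id$. Then $\|G_J^{-1}\|$ and $\|B_J\|$ are bounded too. For unit vectors $x,y$ let
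\[
[x,y]_J=(x^*y,\;x^*G_Jy,\;x^*B_Jy),
\]
measured in the maximum norm. The \emph{standard value} of this triple is
\begin{itemize}
\item $(1,\,r_i,\,S_i+n_i+r_i^2\rho_0)$ if $x=y=u_i$ is a member of $J$;
\item $(1,1,\rho_0)$ if $x=y$ is not a member;
\item $(0,0,0)$ for the vectors of two different users.
\end{itemize}

\begin{lemma}\label{le:upd}
Let $J'$ be $J$ with a report $(u,\theta)$, $\theta\in\Theta$, added. Suppose that one of the two lists is bounded, and that for this list $[u,u]$ is within a small $\xi$ of its standard value. Then both lists are bounded, and $[u,u]$ is standard up to $O(\xi)$ for both. For unit vectors $x,y$, the norms of $[u,x]_J$ and $[u,x]_{J'}$ agree up to a constant factor, and
\[
[x,y]_{J'}-[x,y]_J=O\bigl(\|[u,x]_J\|+\|[u,y]_J\|\bigr).
\]
\end{lemma}
\begin{IEEEproof}
Write $G,B$ and $G',B'$ for the two lists. Adding a report can only decrease $G$. Removing it gives $G=G'+mG'uu^*G'/(1-mu^*G'u)$, whose denominator is $r+O(\xi)$. So both lists are bounded. With $g=u^*Gu$ and $\mathsf K=\Id-mG'uu^*$, the Sherman--Morrison formula gives
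\begin{equation}\label{eq:upd}
G'u=\frac{Gu}{1+mg},\quad \mathsf K^*u=\frac{u}{1+mg},\quad G'=\mathsf KG,\quad
B'=\mathsf KB\mathsf K^*+\frac{S+n}{r^2}G'uu^*G' .
\end{equation}
All claims follow, since $1/(1+m)=r$ and $\mathsf K^*x=x+O(|u^*Gx|)$.
\end{IEEEproof}

A list is \emph{$\eta$-regular} if it satisfies three conditions:
\begin{itemize}
\item it is bounded by $C_0$;
\item all triples of its members are within $\eta$ of their standard values;
\item for all $y_i\in[-1,1]$ there is a Hermitian $Z$ with $\|Z\|\le C_0$ and $u_i^*Zu_i=y_i$ for $i\in J$ (\emph{interpolation}).
\end{itemize}

\begin{lemma}\label{le:reg}
There is a constant $C_0$ with the following property. For every $\eta>0$ and $k_M=o(M)$, with probability tending to one, every list $J$ obtained from the true channels by deleting at most $k_M$ users is $\eta$-regular and has $|\tr B_J/M-\rho_0|\le\eta$.
\end{lemma}
\begin{IEEEproof}
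Condition on the path losses, whose empirical laws we may assume to converge. Put $\tilde h_i=\sqrt{\vartheta_i}h_i$. With probability tending to one, these vectors have lengths $1+o(1)$ and form a matrix of norm at most $2+\sqrt\beta$. Then $\sum_Jm_iu_iu_i^*$ is within $o(1)$ of $Y_J=\sum_Jm(\vartheta_i)\tilde h_i\tilde h_i^*$, uniformly in $J$.

\emph{Boundedness.} Fix a sequence of index sets $J$ that miss $o(M)$ users, and let $x(y)=-1/y+\av{m/(1+ym)}$. We use three known facts.
\begin{itemize}
\item The spectral law of $Y_J$ converges almost surely to a law $\mathcal F$ \cite{sb}.
\item If $y>0$ and $x'(y)>0$, then $x(y)$ lies outside the support of $\mathcal F$, and $\int(t-x(y))^{-1}d\mathcal F(t)=y$ \cite{sc}. The same holds for the laws $\mathcal F_M$ defined with the empirical average in place of $\av\cdot$.
\item A compact interval in $(0,\infty)$ that stays at a fixed distance from the supports of the $\mathcal F_M$ almost surely contains no eigenvalue for large $M$ \cite{bs}.
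\end{itemize}
Here $x(0+)=-\infty$ and $x(1)=-\lambda$. Moreover, $y^2x'(y)$ is nonincreasing and equals $1-\av{(1-r)^2}>0$ at $y=1$. Hence $(-\infty,x_1]$ stays away from these supports for some $x_1>-\lambda$.

If $\lambda\le0$, then $\av{1-r}\ge1$. So for some $m_0>0$, more than $(1+m_0)M$ weights exceed $m_0$. The least eigenvalue of $Y_J$ is then bounded away from zero \cite{by}, and therefore exceeds $x_1$. The case $\lambda>0$ is immediate. In both cases $\lambda+\lambda_{\min}(Y_J)$ exceeds a positive constant with probability tending to one.

The square root of $\lambda_{\min}(Y_J)$ is an $O(M^{-1/2})$-Lipschitz function of standard Gaussians. After halving the constant, Gaussian concentration \cite{ledoux} makes the failure probability $e^{-\Omega(M)}$. This is uniform in $J$, since the sequence was arbitrary. There are $e^{o(M)}$ lists missing at most $k_M+2$ users, so all of them are bounded.

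\emph{Triples.} The matrices of these lists are bounded and differ by rank $o(M)$. Hence $\tr G_J/M\to1$ and $\tr G_J^2/M\to1/x'(1)$, uniformly in $J$. Let $k\ne l$ lie outside $J$, and let $N\in\{\Id,G_J,G_J^2,B_J\}$. Concentration on the sphere \cite{ledoux} and the same union bound give $u_k^*Nu_k=\tr N/M+o(1)$ and $u_k^*Nu_l=o(1)$. By \eqref{eq:upd}, members satisfy $\|G_Ju_i\|^2=r_i^2/x'(1)+o(1)$. Thus $\tr B_J/M\to\rho_0$. So $u_k$ and $u_l$ have standard triples as non-members, up to $o(1)$. Add them with Lemma~\ref{le:upd}.

\emph{Interpolation.} It suffices to treat the full list. Let $N_{il}=|u_i^*u_l|^2-1/M$ for $i\ne l$, and $N_{ii}=0$. We have $\mathbb E|N_{il}|^p=O(M^{-p})$ and $\mathbb E_{u_2}[N_{12}N_{23}]=N_{13}/(M^2+M)$. In $\mathbb E\tr N^4$, each term with four distinct indices is therefore $O(M^{-6})$, and the $O(M^3)$ others are $O(M^{-4})$. So $\|N\|\to0$ in probability.

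Given $u_i$, the entries of row $i$ are independent. The sum $\sum_lN_{il}^2$ has mean $O(1/M)$ and fourth central moment $O(M^{-6})$. Hence all rows have length $O(M^{-1/2})$ with probability tending to one. Solve $((1-1/M)\Id+N)z=y$. Then $\|z\|_2\le2\sqrt K$, so $\|Nz\|_\infty=O(1)$ and $\|z\|_\infty=O(1)$. Take $Z=\sum_iz_i(u_iu_i^*-\Id/M)$.
\end{IEEEproof}

\subsection{Optimality Conditions}
The same matrices constrain every outcome. By Cauchy--Schwarz, $\mathsf S_k\le(u_k^*G_Ju_k)(w_k^*G_J^{-1}w_k)$. For a regular list this gives
\[
\sum_{k\in J}\frac{\mathsf S_k}{r_k+\eta}\le\tr(G_J^{-1}Q)=\lambda\tr Q+\sum_{k\in J}m_k(\mathsf S_k+\mathsf I_k).
\]
Now $1/r-m=1$ and $\sum_k\mathsf S_k\le\tr Q$. So, with probability tending to one, all outcomes and all lists of Lemma~\ref{le:reg} satisfy
\begin{equation}\label{eq:res}
\sum_{k\in J}(\mathsf S_k-m_k\mathsf I_k)\le(\lambda+o(1))\tr Q .
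\end{equation}
If precoders have power $\rho$, then $\tr Q/M$ converges in law along a subsequence. Let $\rho'\le\rho$ be the least point in the support of the limit. Whenever the left side of \eqref{eq:res} is at least $(y-o(1))M$ with probability tending to one, for a constant $y$, it follows that $y\le\lambda\rho'$.

The next formula is known \cite{tse,sang}. We include a short proof because our definition allows a few users to miss their targets.

\begin{proposition}\label{pr:true}
$\rt(\gamma)=\av{\theta\gamma}/(1-\av s)$ if $\av s<1$, and $\rt(\gamma)=\infty$ otherwise.
\end{proposition}
\begin{IEEEproof}
Extend $\gamma$ continuously and positively to $\Theta$. Suppose that $\av s<1$, and let $\rho$ be the stated value. Take $r=1-s$, $n=0$ and $S=\gamma(\theta+r^2\rho)$. Then $S+\rho s^2=\theta\gamma+\rho s$, so $\rho_0=\rho$. Use the nominal beams if $H$ is bounded by $C_0$, and stay silent otherwise. By Lemma~\ref{le:reg}, this attains $\gamma$ with power $\rho$.

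Conversely, let $\gamma$ be attained with finite power. Take $m=t\gamma$, where $t<1$ is such that $\av{(1-r)^2}<1$. All but $o(M)$ users have $\SINR_k=\gamma(\theta_k)+o(1)\ge m_k$, and then $\mathsf S_k-m_k\mathsf I_k\ge\theta_k\SINR_k$. By \eqref{eq:res}, $\av{\theta\gamma}\le(1-\av{1-r})\rho'$. This keeps $\av{(1-r)^2}\le\av{1-r}$ uniformly below one. We may therefore increase $t$ from $0$ towards $1$, which gives $\av{\theta\gamma}\le(1-\av s)\rho'$.
\end{IEEEproof}

\section{Selfish Channel State Reporting}\label{sec:game}
\subsection{Definition of the Game}
The base station commits to a precoder. Each user reports a vector in $\mathbb C^M$. Its utility is any increasing function of its SINR on its true channel.

\begin{definition}
A precoder is \emph{strategy-proof} if, for every user, every true channel and all reports of the others, the true report maximizes that user's SINR. Let $\rs(\gamma)$ be the infimum of the powers with which sequences of strategy-proof precoders attain $\gamma$.
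\end{definition}

Equivalently, true reporting is a Nash equilibrium for every channel realization. Clearly $\rs\ge\rt$.

\begin{definition}
A \emph{schedule} is a profile $\gamma$ together with a nondecreasing function $I:\Theta_0\to[0,\infty]$, such that $\av I<\infty$ and
\begin{equation}\label{eq:sch}
\gamma(\theta)=\gamma(\theta_{\min})\exp\Bigl(-\int_{\theta_{\min}}^\theta\frac{dt}{t+I(t)}\Bigr).
\end{equation}
Its signal level is $S=\gamma\,(\theta+I)$, and its total level is $T=S+I$.
\end{definition}

\subsection{Characterization of the Cost of Selfish Reporting}
\begin{theorem}\label{th:free}
(a) Let $\rho>0$, and give each class a constant share $\alpha>0$ with $\av\alpha=\rho$. Define $\gamma$ by
\begin{equation}\label{eq:share}
\theta\gamma(\theta)+\rho\,\frac{\gamma(\theta)}{1+\gamma(\theta)}=\alpha .
\end{equation}
Then $\rs(\gamma)=\rt(\gamma)=\rho$.

(b) If the path losses are diffuse and $\rs(\gamma)=\rt(\gamma)<\infty$, then $\gamma$ has the form \eqref{eq:share}.
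\end{theorem}

Equal shares $\alpha=\rho/\beta$ give \eqref{eq:intro}. We derive Theorem~\ref{th:free} from a result on general profiles.

\begin{theorem}\label{th:power}
(a) If a schedule and a number $\rho>0$ satisfy
\begin{equation}\label{eq:up}
\bigl\langle S+(\sqrt\rho-\sqrt I)_+^2+(I-\rho)_+\bigr\rangle\le\rho ,
\end{equation}
then $\rs(\gamma)\le\rho$.

(b) Let the path losses be diffuse and $\rs(\gamma)<\infty$. Then $\gamma$ belongs to a schedule. There is a least $\rho_->0$ with
\begin{equation}\label{eq:low}
\bigl\langle S+(\sqrt{\rho_-}-\sqrt I)_+^2\bigr\rangle\le\rho_- ,
\end{equation}
and $\rs(\gamma)\ge\rho_-$.

(c) Let the path losses be diffuse. If $\rho_-$ exists for a schedule and $I\le\rho_-$, then
\[
\rs(\gamma)=\rho_-=\Biggl(\frac{\av T}{\av{\sqrt I}+\sqrt{\av{\sqrt I}^2+(1-\beta)\av T}}\Biggr)^2 .
\]
\end{theorem}

By (b), every attainable profile is strictly decreasing when path losses are diffuse. A common SINR for all users, which is the unconstrained optimum in \cite{source}, is then out of reach at any finite $\rho$.

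Part (a) is proved in Sec.~\ref{sec:alg}.

\begin{IEEEproof}[Proof of Theorem~\ref{th:power}(b) and (c)]
Let strategy-proof precoders attain $\gamma$ with power $\rho$. Choose a user $k$ uniformly in a class, and freeze $u_k$ and the other channels. As $\theta_k$ varies, we obtain random functions $\mathsf S(\theta)$, $\mathsf I(\theta)$ and $\gamma_M=\mathsf S/(\theta+\mathsf I)$, independent of $\theta_k$. Strategy-proofness gives
\[
\gamma_M(\theta)\ge\frac{\mathsf S(\theta')}{\theta+\mathsf I(\theta')}\qquad\text{for all }\theta,\theta' .
\]
Unless $\gamma_M\equiv0$, the function $1/\gamma_M$ is therefore concave and increasing. At $\theta$ it has a supporting line with slope $1/\mathsf S(\theta)$ and intercept $\mathsf I(\theta)/\mathsf S(\theta)\ge0$.

Since $\mu_i$ has a density, the law of $\theta_k$ tends to $\mu_i$ in total variation. Hence $\gamma_M\to\gamma$ in measure on $\Theta_0$, in probability. By monotonicity and the continuity of $\gamma$, it converges in probability at every interior point. So $\psi=1/\gamma$ is concave and nondecreasing. Supporting slopes lie between difference quotients, so $1/\mathsf S(\theta)\to\psi'(\theta)$ in probability for almost every $\theta$. Since $\sum_k\mathsf S_k\le\tr Q$, Fatou's lemma gives $\av{1/\psi'}<\infty$.

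Put $S=1/\psi'$ and $I=\psi/\psi'-\theta$. The intercepts show that $I\ge0$, and $\av I<\infty$. For $\theta<\theta'$, concavity gives $I(\theta')\ge\psi(\theta)/\psi'(\theta')-\theta\ge I(\theta)$. As $(\log\psi)'=1/(\theta+I)$, we have a schedule.

The functions $S$ and $I$ are continuous almost everywhere. So, with probability tending to one, all but $o(M)$ users have $(\mathsf S_k,\mathsf I_k)=(S,I)(\vartheta_k)+o(1)$. Apply \eqref{eq:res} to these users. The law of large numbers yields
\begin{equation}\label{eq:dual}
\bigl\langle S+(1-r)(\rho'-I/r)\bigr\rangle\le\rho'
\end{equation}
for every continuous $r\in(0,1]$ with $\av{(1-r)^2}<1$. By dominated convergence, $r$ may also be measurable and bounded away from zero.

The choice $r=1$ shows that $\rho'>0$. Next let $y=(1-\sqrt{I/\rho'})_+$ and $r=1-ty$, with $0\le t<1$ and $t^2\av{y^2}<1$. Where $y>0$ we have $I\le\rho'r^2$. So \eqref{eq:dual} gives $\av S+\rho't^2\av{y^2}\le\rho'$. This keeps $t^2\av{y^2}$ uniformly below one, and we may let $t\uparrow1$. Thus $\rho'$ satisfies \eqref{eq:low}. The solutions of \eqref{eq:low} form a closed subset of $[\av S,\infty)$, so $\rho_-$ exists and $\rho_-\le\rho$. This proves (b).

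If $I\le\rho_-$, then \eqref{eq:up} holds at $\rho_-$, so $\rs=\rho_-$ by (a) and (b). Equality holds in \eqref{eq:low}, so $\sqrt{\rho_-}$ is a root of $(\beta-1)x^2-2\av{\sqrt I}x+\av T$. The square of any positive root satisfies \eqref{eq:low}. Hence $\sqrt{\rho_-}$ is the least positive root, which is (c).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:free}]
For $S=\gamma(\theta+I)$ we have the identity
\begin{equation}\label{eq:square}
S+(\sqrt\rho-\sqrt I)^2=\theta\gamma+\rho s+(1+\gamma)\Bigl(\sqrt I-\frac{\sqrt\rho}{1+\gamma}\Bigr)^2 .
\end{equation}

(a) Proposition~\ref{pr:true} gives $\rt=\rho$. Differentiating \eqref{eq:share} gives \eqref{eq:sch} with $I=\rho/(1+\gamma)^2$, which is increasing and smaller than $\rho$. By \eqref{eq:square}, condition \eqref{eq:up} holds with equality.

(b) By \eqref{eq:square} where $I\le\rho_-$, and directly where $I>\rho_-$, the integrand of \eqref{eq:low} is at least $\theta\gamma+\rho_-s$. Equality requires $I=\rho_-/(1+\gamma)^2$. Hence $\rt\le\rho_-\le\rs$. If these are equal, then $I=\rho_-/(1+\gamma)^2$ almost everywhere. By \eqref{eq:sch}, the absolutely continuous function $\theta\gamma+\rho_-s$ then has derivative zero, so it is constant in each class.
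\end{IEEEproof}

\begin{corollary}\label{cor:public}
If every $\mu_i$ is a point mass, then $\rs(\gamma)=\rt(\gamma)$ for every profile.
\end{corollary}
\begin{IEEEproof}
If $\rho=\rt(\gamma)$ is finite, give each class the share $\theta\gamma+\rho s$, evaluated at its path loss.
\end{IEEEproof}

\section{A Strategy-Proof Precoder}\label{sec:alg}
\subsection{Algorithm Design Principle}
A user is \emph{served} if the list of the other reports is $\eta$-regular. Its own report has no influence on this. With true reports, all users are served with probability tending to one.

Three situations arise. If at least three users are served, they vouch for each other's reports. The nominal precoder is then almost truthful, and a little white noise leaves room to correct the beams and make it exactly truthful. A user who is served alone can be given its favorite outcome. If exactly two users are served, their reports may be correlated in a way that neither test sees, and this case needs its own rule.

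User $j$ cares only about its \emph{item} $(w,Q)=(w_j,Q)$. We measure the value of an item by
\[
F_{w,Q}(h)=\frac{|h^*w|^2}{1+h^*Qh}=\frac{\SINR}{1+\SINR}.
\]

\emph{Preparing the schedule.} Start from \eqref{eq:up}, and multiply $\gamma$ by a factor just below one to make the inequality strict. Truncate $I$ and approximate it, in $L^1$ for $\mu_i$ and for Lebesgue measure, by a positive continuous piecewise linear function with positive rational slopes. This changes $\gamma$ uniformly little and preserves the strict inequality.

Extend $I$ to $(0,\infty)$ with such slopes, except that it is zero near $0$ and constant for large $\theta$. Extend $\gamma$ by \eqref{eq:sch}. Then $s(0+)=1$, and $S$ and $T$ are bounded. Let the last increasing piece of $I$ have slope one. Along this piece $S$ has order $\sqrt\theta$, so $S/T\to0$. We end it when $T$ reaches a large value $T_\infty$ common to all classes. Beyond that point $S=S_\infty\le T_\infty/2$.

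Choose $\Theta$ and a small $\varepsilon>0$ so that, near $\Theta$, the slopes are positive and $I\ge2\varepsilon$. The strict inequality survives replacing $I$ by $I-\varepsilon$ with $S$ unchanged, and it fails as $\rho\to0$. So it becomes an equality at some $\rho_0\in(0,\rho)$. On $\Theta$ put
\[
r=\min\bigl\{1,\sqrt{(I-\varepsilon)/\rho_0}\bigr\},\qquad n=(I-\varepsilon-\rho_0)_+ .
\]
These functions are Lipschitz, $I=\varepsilon+n+r^2\rho_0$, and $\av{S+n+\rho_0(1-r)^2}=\rho_0$. Thus $\av{(1-r)^2}<1$, and \eqref{eq:par} holds.

For all $\theta,\theta'>0$, equation \eqref{eq:sch} gives
\begin{equation}\label{eq:menu}
\frac{S(\theta')}{\theta+I(\theta')}=\gamma(\theta)\exp\Bigl(-\int_\theta^{\theta'}\Bigl[\frac1{t+I(t)}-\frac1{t+I(\theta')}\Bigr]dt\Bigr)\le\gamma(\theta).
\end{equation}
For $\theta'\in\Theta$ and $\theta$ in a compact subset of $(0,\infty)$, the deficit is at least a positive constant times $(\theta-\theta')^2$.

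\emph{Constants.} Fix $\delta\le1/2$ so that $T(\theta_-/\delta)=T_\infty$ in all classes. Then choose positive numbers
\[
\tau,\quad c,\quad \omega,\quad 1/A,\quad \kappa,\quad 1/L,\quad \eta
\]
in this order, each small enough in terms of the earlier ones. In particular $\sqrt\kappa\le\omega$. The constants in $O(\cdot)$ and the constants $c_0,c_1,c_2>0$ depend only on the prepared data and, once it is fixed, on $\tau$. The letter $C'$ denotes constants that may also depend on $c$, $\omega$ and $A$. No constant depends on $M$.

Let $\mathcal H=\{(u,\theta):\theta\in\Theta\}$ and $d(h,h')=\|hh^*-h'h'^*\|_F$.

\subsection{Generic Reports}
Fix a user $j$ and a regular list $J$ of the other reports. Write $G=G_J$ and $B=B_J$. Call $(u,\theta)\in\mathcal H$ \emph{generic} if $[u,u]_J$ and all $[u,u_i]_J$ are within $\kappa$ of their standard values.

The \emph{nominal item} of a generic report $\hat h=(\hat u,\hat\theta)$ is
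\[
w^\circ=\sqrt{\hat S}\,G_{J+\hat h}\hat u/\hat r,\qquad Q^\circ=B_{J+\hat h}+\varepsilon\Id .
\]
Hats denote quantities evaluated at $\hat h$, and $F^\circ=F_{w^\circ,Q^\circ}$. Let $g=u^*Gu$, $b=u^*Bu$ and $\|x\|_B^2=x^*Bx$. By \eqref{eq:upd}, a user with true channel $(u,\theta)$ obtains from this item the SINR
\begin{equation}\label{eq:sinr}
\frac{\hat S|z|^2}{\theta+\varepsilon+\hat n|z|^2+\|u-(1-\hat r)z\hat u\|_B^2},\qquad
z=\frac{\hat u^*Gu}{\hat r+(1-\hat r)\hat g}.
\end{equation}
Let $p(h)=(h^*h,\,h^*Gh,\,h^*Bh)=(1,g,b)/\theta$.

\begin{lemma}\label{le:supp}
There is a compact family of functions on $\mathcal H$, called \emph{supports}, of the form
\[
\phi(h)=F^\circ(h)+\ell(p(h))+c\,d(h,\hat h)^2 .
\]
Here the \emph{center} $\hat h$ is generic, and $\ell$ is affine with coefficients $O(\sqrt\kappa)$. Let $V^{\mathrm N}$ be their pointwise maximum, or zero if no report is generic. Every generic $h$ is the center of a support with $\phi(h)=V^{\mathrm N}(h)=s(\theta)+O(\kappa)$.
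\end{lemma}
\begin{IEEEproof}
Let $h,\hat h$ be generic. Then $p=p(h)$ and $\hat p=p(\hat h)$ lie in the convex compact set
\[
\mathcal P=\{(1,g,b)/\theta:\ \theta\in\Theta,\ |g-1|\le\kappa,\ |b-\rho_0|\le\kappa\}.
\]
By the triangle inequality, the reciprocal of \eqref{eq:sinr} is at least
\begin{equation}\label{eq:rec}
\frac1{\hat S}\Bigl[\frac{\theta+\varepsilon}{|z|^2}+\hat n+\Bigl(\frac{\sqrt b}{|z|}-(1-\hat r)\sqrt{\hat b}\Bigr)^2\Bigr].
\end{equation}
Cauchy--Schwarz gives $|z|\le z_0=\sqrt{g\hat g}/(\hat r+(1-\hat r)\hat g)=1+O(\kappa)$. Since $G^{-1}$ is bounded, $z_0^2-|z|^2$ is at least a constant times $1-|\hat u^*u|^2$. Since $\hat r$ is bounded away from zero, both nonconstant terms of \eqref{eq:rec} decrease in $|z|$ on $(0,z_0]$. Let $1/\Xi(\hat p,p)-1$ be the value of \eqref{eq:rec} at $|z|=z_0$. Then
\begin{equation}\label{eq:xi}
F^\circ(h)\le\Xi(\hat p,p)-c_2(1-|\hat u^*u|^2),\qquad F^\circ(\hat h)=\Xi(\hat p,\hat p).
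\end{equation}

The function $\Xi$ and its first two derivatives in $p$ are Lipschitz in $\hat p$. Also $\Xi(\hat p,p)=\hat S/(\theta+\hat T)+O(\kappa)$. By \eqref{eq:menu},
\[
\Xi(\hat p,p)\le s(\theta)-2c_1\|p-\hat p\|^2+O(\kappa),\qquad \Xi(p,p)=s(\theta)+O(\kappa).
\]
Define
\[
\Psi(p)=\max_{\tilde p\in\mathcal P}\bigl\{\Xi(\tilde p,p)+c_1\|p-\tilde p\|^2\bigr\}.
\]
Then $\Psi(p)=s(\theta)+O(\kappa)$, and every maximizer is within $O(\sqrt\kappa)$ of $p$.

Given $\hat h$, take any maximizer $\tilde p$ for $\Psi(\hat p)$. Let $\ell$ be the first-order Taylor polynomial at $\hat p$ of
\[
\Xi(\tilde p,\cdot)-\Xi(\hat p,\cdot)+c_1\|\cdot-\tilde p\|^2 .
\]
Its coefficients are $O(\sqrt\kappa)$, and the pairs $(\hat h,\tilde p)$ form a compact set. The displayed function has Hessian at least $c_1\Id$. Hence
\[
\Xi(\hat p,p)+\ell(p)\le\Psi(p)-\tfrac12c_1\|p-\hat p\|^2,
\]
with equality at $p=\hat p$. Now $d(h,\hat h)^2=O(\|p-\hat p\|^2+1-|\hat u^*u|^2)$ and $c$ is small. With \eqref{eq:xi}, this gives $\phi(h)\le\Psi(p(h))$ for generic $h$, with equality at the center.
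\end{IEEEproof}

The next lemma realizes a support by an actual item, with much freedom in the covariance. We regard $F$ and $\phi$ as functions of the Hermitian matrix $X=hh^*$, and take gradients for the trace inner product.

\begin{lemma}\label{le:imit}
Let $\zeta\in[\sqrt\kappa,\sqrt\omega]$. Let $\phi$ be a support with center $\hat h$, and let $h\in\mathcal H$ satisfy $d(h,\hat h)=O(\zeta)$. Put $V=\phi(h)$, $\Phi=\nabla\phi(hh^*)$ and $q=V/(h^*\Phi h)-1$. Then $q=h^*Q^\circ h+O(\zeta)$.

Let $\Pi$ be an orthogonal projector with $\Pi h=h$. Let $Q_1\succeq0$ satisfy $\|Q_1\|\le C'$, $h^*Q_1h=q$ and $\Pi(Q_1-Q^\circ)\Pi=O(\zeta)$. Put
\begin{equation}\label{eq:beam}
w=\frac{(1+q)\Phi h+VQ_1h}{\sqrt{V(1+q)}},\qquad Q=Q_1+L\Pi^\perp .
\end{equation}
Then $\Pi(ww^*-w^\circ w^{\circ*})\Pi=O(\zeta)$, and $F_{w,Q}\le\phi$ on $\mathcal H$, with equality at $h$.
\end{lemma}
\begin{IEEEproof}
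For any item, $\nabla F(X)=(ww^*-F(X)Q)/(1+\tr QX)$. With $\Delta=X'-X$ we have exactly
\begin{equation}\label{eq:taylor}
F(X')=F(X)+\tr(\nabla F\Delta)-\frac{\tr(\nabla F\Delta)\tr(Q\Delta)}{1+\tr QX'} .
\end{equation}
If $V$, $\Phi$ and $Q_1$ are replaced by $F^\circ(h)$, $\nabla F^\circ$ and $Q^\circ$, the formulas for $q$ and $w$ return $h^*Q^\circ h$ and $w^\circ$, up to a phase. Now $F^\circ(h)$ is bounded away from zero, $V=F^\circ(h)+O(\zeta)$ and $\Phi=\nabla F^\circ+O(\zeta)$. This proves both $O(\zeta)$ estimates.

Let $F=F_{w,Q_1}$. From \eqref{eq:beam}, $h^*w=\sqrt{V(1+q)}$. So $F(h)=V$, and $Y=\nabla F-\Phi$ satisfies $Yh=0$. Each of the matrices $Y$, $\nabla F-\nabla F^\circ$ and $Q_1-Q^\circ$ has norm at most $C'$, and its compression by $\Pi$ is $O(\zeta)$.

Take $h'\in\mathcal H$, and put $d=d(h,h')$ and $\sigma=\|\Pi^\perp h'\|$. The component $h'_\perp$ of $h'$ orthogonal to $h$ has $\sigma\le\|h'_\perp\|=O(d)$. Hence
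\[
|\tr(Y\Delta)|=|h_\perp'^*Yh'_\perp|\le O(\zeta)d^2+C'\sigma d .
\]
Since $\Delta$ has rank at most two, each of the other two matrices pairs with $\Delta$ to at most $O(\zeta)d+C'\sigma$. So the last terms of \eqref{eq:taylor} for $F$ and $F^\circ$ also differ by at most $O(\zeta)d^2+C'\sigma d$. As $\zeta$ is small compared with $c$,
\[
F(h')-\phi(h')\le(O(\zeta)-c)d^2+C'\sigma d\le C'\sigma^2 .
\]
Finally, $\phi\ge1/C'$ on $\mathcal H$: the term $F^\circ$ ensures this near the center, and the term $cd^2$ elsewhere. For large $L$ we get
\[
F_{w,Q}(h')\le\frac{\phi(h')+C'\sigma^2}{1+L\sigma^2/C'}\le\phi(h').
\]
At $h'=h$ we have $\sigma=0$, so equality holds.
\end{IEEEproof}

\subsection{Pairs of Users}
Keep $j$ and $J$, fix $k\in J$, and let $R=J-k$. For a two-dimensional subspace $\mathcal E$ with projector $\Pi$, put
\[
\nu(\mathcal E)^2=\|\Pi(G_R-\Id)\Pi\|_F^2+\|\Pi(B_R-\rho_0\Id)\Pi\|_F^2,\qquad
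\chi(\mathcal E)=1-\omega+A\nu(\mathcal E)^2 .
\]
The pair rule will use zero-forcing with a power factor $\chi$. This factor is slightly below one on typical planes and large on atypical ones. Define
\[
e_j(h)=\chi(\operatorname{span}\{h,u_k\})\,\|h-u_ku_k^*h\|^2,\qquad
V^{\mathrm P}_{k}(h)=s\bigl(1/\max\{e_j(h),\,\delta\|h\|^2\}\bigr),
\]
with $e_j(h)=0$ if $h$ is parallel to $u_k$.

\begin{lemma}\label{le:three}
Let $l\in R$ and $\xi\ge\eta$. Suppose that $J-l+h$ is regular, where $h=(u,\theta)$, and that $\|[u,u_l]_R\|\le\xi$. If $\xi/\kappa$ is small enough, then $h$ is generic and $\nu(\operatorname{span}\{u,u_k\})=O(\xi)$.
\end{lemma}
\begin{IEEEproof}
We apply Lemma~\ref{le:upd} repeatedly. Remove $h$ and $k$ from $J-l+h$. For the list $R-l$, all triples among $u$, $u_k$ and the members are then standard up to $O(\eta)$. Since $J$ is regular, the triples of $u_l$ with $u_k$ and with the members of $R$ are standard up to $O(\eta)$ for the list $R$. Together with the hypothesis on $[u,u_l]_R$, this shows that adding $l$ changes the former triples by $O(\xi)$. So all triples are standard up to $O(\xi)$ for $R$, which bounds $\nu$. Adding $k$ shows that $h$ is generic.
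\end{IEEEproof}

\begin{lemma}\label{le:pair}
Let $h=(u,\theta)\in\mathcal H$, $t=1-|u^*u_k|^2$ and $\mathcal E=\operatorname{span}\{u,u_k\}$. Suppose that a support with center $\hat h$ has $\phi(h)>V_k^{\mathrm P}(h)$. Then
\[
d(h,\hat h)=O(\sqrt\omega),\qquad t=1-O(\omega),\qquad \chi(\mathcal E)=1+O(\omega).
\]
\end{lemma}
\begin{IEEEproof}
Adjust phases so that $u=\sqrt t\,v+\sqrt{1-t}\,u_k$, with $v\perp u_k$ a unit vector. In \eqref{eq:sinr} we have $z=\sqrt t\,\hat u^*Gv+O(\kappa)$.

If $t\le\tau$, then $\phi(h)=O(\tau+c+\sqrt\kappa)$, with a constant independent of $\tau$. We fix $\tau$ so that this is below $s(\theta_+/\delta)\le V_k^{\mathrm P}(h)$. Hence $t>\tau$. If $\nu(\mathcal E)>\omega$, then $V_k^{\mathrm P}(h)\ge s(\theta_+/(A\omega^2\tau))$. This tends to one as $A\to\infty$, whereas supports are bounded away from one. Hence $\nu(\mathcal E)\le\omega$.

By Lemma~\ref{le:upd}, $[v,v]_J=(1,1,\rho_0)+O(\omega)$ and $[v,u_k]_J=O(\omega)$. Therefore $b\ge t\rho_0-O(\omega)$ and $|z|\le\sqrt t+O(\omega)$. Put $y=\min\{|z|,\sqrt t\}$. The triangle inequality gives
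\[
\|u-(1-\hat r)z\hat u\|_B\ge\hat ry\sqrt{\rho_0}-O(\omega).
\]
So \eqref{eq:sinr} is at most
\begin{equation}\label{eq:gap}
\frac{\hat Sy^2}{\theta+\varepsilon(1-y^2)+\hat Iy^2}+O(\omega)\le\frac{\hat S}{\theta/t+\varepsilon(1-y^2)+\hat I}+O(\omega).
\end{equation}
We have $1-t\le1-y^2$. As in Lemma~\ref{le:supp}, the Cauchy--Schwarz deficit for $G$ gives $1-|\hat u^*v|^2=O(1-y^2+\omega)$. Thus
\[
d(h,\hat h)^2=O\bigl(1-y^2+(\theta/t-\hat\theta)^2+\omega\bigr).
\]
By \eqref{eq:gap} and \eqref{eq:menu}, $F^\circ(h)\le s(\theta/t)-2c_0d(h,\hat h)^2+O(\omega)$. Taking $c\le c_0$, we obtain
\[
s\bigl(\theta/(\chi t)\bigr)\le V_k^{\mathrm P}(h)<\phi(h)\le s(\theta/t)-c_0d(h,\hat h)^2+O(\omega).
\]
Here $\chi\ge1-\omega$, and $-s'$ is bounded above and away from zero on compact sets. This gives the claims on $d$ and $\chi$. The claim on $t$ follows from $|\hat u^*u_k|\le\kappa$.
\end{IEEEproof}

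We also need a beam adapted to $e_j$. Let $\mathcal E\ni u_k$ be a plane with projector $\Pi$, and let $v\in\mathcal E$ be a unit vector orthogonal to $u_k$. On $u_k^\perp\setminus\{0\}$, the function $e_j$ is smooth and homogeneous of degree two, with second derivatives bounded by $C'$. So there is $a'\perp\mathcal E$ with $\|a'\|\le C'$ and
\[
e_j(v+x)\ge\chi+2\operatorname{Re}(x^*a')-C'\|x\|^2\qquad\text{for all }x\perp\mathcal E .
\]
Put $a_j=\sqrt\chi\,v+a'/\sqrt\chi$. Expanding the square and using homogeneity, we get
\begin{equation}\label{eq:a}
a_j\perp u_k,\qquad \Pi a_j=\sqrt\chi\,v,\qquad |h^*a_j|^2\le e_j(h)+C'\|\Pi^\perp h\|^2\quad\text{for all }h,
\end{equation}
with equality for $h\in\mathcal E$. Define $e_k$, $V_j^{\mathrm P}$ and $a_k$ by exchanging $j$ and $k$. The factor $\chi(\mathcal E)$ is the same for both users.

\subsection{Algorithm}
Given the reports $H$, every user who is not served gets $w_k=0$. If nobody is served, $Q=0$. Otherwise there are three cases.

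\emph{Case A: at least three users are served.} If $j,k,l$ are served, then $[u_j,u_l]_{H-j-k}=O(\eta)$ by Lemma~\ref{le:upd}, because $H-k$ is regular. By Lemma~\ref{le:three}, every served report is generic. For each served $j$, take the support centered at $h_j$ from Lemma~\ref{le:supp}, and its number $q_j$ from Lemma~\ref{le:imit}. All these users have the same nominal covariance $Q^\circ=B_H+\varepsilon\Id$.

The full list allows interpolation with a larger constant. Indeed, fix a served $j$. Interpolation on $H-j$ gives $Z'=O(\kappa^2)$ such that the quadratic form of $u_ju_j^*-Z'$ vanishes at every $u_i$ with $i\ne j$. This form is at least $1/2$ at $u_j$, so it can be used to adjust the remaining value.

We may therefore choose a Hermitian $Z=O(\sqrt\kappa)$ such that $Q=Q^\circ+Z$ has $h_j^*Qh_j=q_j$ for all served $j$. Define their beams by \eqref{eq:beam}, with $\Pi=\Id$ and $Q_1=Q$.

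To check feasibility, note that for user $j$
\[
\Phi=\nabla F^\circ+\ell_1\Id+\ell_2G_{H-j}+\ell_3B_{H-j},\qquad \ell_1,\ell_2,\ell_3=O(\sqrt\kappa).
\]
By \eqref{eq:upd}, the vectors $G_{H-j}u_j$ and $B_{H-j}u_j$ are combinations of $G_Hu_j$ and $B_Hu_j$ with bounded coefficients. Let $W$, $W^\circ$ and $U$ collect the beams, nominal beams and directions of the served users. Then
\[
W-W^\circ=UD_1+G_HUD_2+B_HUD_3+ZUD_4 ,
\]
where the $D_i$ are diagonal, $D_1,D_2,D_3=O(\sqrt\kappa)$ and $D_4=O(1)$. Thus $\|W-W^\circ\|=O(\sqrt\kappa)$ in operator norm. It follows that $WW^*\preceq B_H+O(\sqrt\kappa)\Id\preceq Q$.

\emph{Case B: exactly two users $j,k$ are served.} Both reports lie in $\mathcal H$. Let $\mathcal E=\operatorname{span}\{u_j,u_k\}$, with projector $\Pi$, and let $t=1-|u_j^*u_k|^2$. Then $e_i(h_i)=\chi t/\theta_i$ for $i=j,k$, where $\chi t=0$ if $t=0$. Call a user \emph{of type N} if, at its report, its $V^{\mathrm N}$ exceeds its $V^{\mathrm P}$. Otherwise it is \emph{of type P}.

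\emph{B1: $\chi t\le\delta$.} Both users are of type P by Lemma~\ref{le:pair}. Put
\[
Q=\delta T_\infty\Id,\qquad w_i=\sqrt{\delta S_\infty}\,u_i\quad(i=j,k).
\]
This is feasible because $S_\infty\le T_\infty/2$.

\emph{B2: $\chi t>\delta$.} Put
\[
Q_1=x_ja_ja_j^*+x_ka_ka_k^*,\qquad Q=Q_1+L\Pi^\perp ,
\]
so that $h_i^*Q_1h_i=x_ie_i(h_i)$. The coefficients and beams are as follows.
\begin{itemize}
\item For type P, let $\theta_i'=1/e_i(h_i)$, $x_i=T(\theta_i')$ and $w_i=\sqrt{S(\theta_i')}\,a_i$.
\item For type N, take a support that attains $V^{\mathrm N}(h_i)$. Let $x_i=q_i/e_i(h_i)$, and define $w_i$ by \eqref{eq:beam}.
\end{itemize}

If both users are of type P, feasibility is clear. Otherwise Lemma~\ref{le:pair} gives $t=1-O(\omega)$ and $\chi=1+O(\omega)$. It also puts the center of each chosen support within $O(\sqrt\omega)$ of the report. By Lemma~\ref{le:upd}, the nominal item of a type N user $i$ then satisfies
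\[
\Pi Q^\circ\Pi=T_ju_ju_j^*+T_ku_ku_k^*+O(\sqrt\omega),\qquad
\Pi w^\circ w^{\circ*}\Pi=S_iu_iu_i^*+O(\sqrt\omega).
\]
For either type, $x_i=T_i+O(\sqrt\omega)$ and $\Pi a_ia_i^*\Pi=u_iu_i^*+O(\sqrt\omega)$. Hence Lemma~\ref{le:imit} applies with $\zeta=\sqrt\omega$, and
\[
\Pi(Q-w_jw_j^*-w_kw_k^*)\Pi=I_ju_ju_j^*+I_ku_ku_k^*+O(\sqrt\omega)\succeq\varepsilon\Pi .
\]
Apart from $L\Pi^\perp$, the other blocks have norm at most $C'$. By the Schur complement, the outcome is feasible for large $L$.

\emph{Case C: only user $j$ is served.} Let $J=H-j$. Let $\mathcal D\subset\mathcal H$ be the set of reports of $j$ that would lead, with $J$, to Case A or B. On $\mathcal D$ define
\[
V(h)=\begin{cases}V^{\mathrm N}(h)&\text{in Case A},\\ \max\{V^{\mathrm N}(h),V_k^{\mathrm P}(h)\}&\text{in Case B with partner }k.\end{cases}
\]
Let $C_1$ bound $\|Q\|$ in Cases A and B. The \emph{menu} of $j$ is
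\[
\mathcal M(J)=\{(w,Q):\ ww^*\preceq Q\preceq C_1\Id,\ \ F_{w,Q}\le V\text{ on }\mathcal D\}.
\]
It is compact and contains $(0,0)$. Give $j$ an item of the menu that maximizes $F_{w,Q}(h_j)$.

Because the slopes of $I$ are rational, all sets and functions above are semialgebraic for each $M$. All choices can therefore be made semialgebraic \cite{vdd}, and the precoder is a Borel map.

\subsection{Proof of Theorem~\ref{th:power}(a)}
\emph{Incentives.} Fix $j$ and the list $J$ of the other reports. If $J$ is not regular, every report gives SINR zero. Suppose that $J$ is regular. We claim that the item of each report $h_j\in\mathcal D$ has a value function $F$ with
\begin{equation}\label{eq:ic}
F(h_j)=V(h_j),\qquad F(h)\le V(h)\quad\text{for all }h=(u,\theta)\in\mathcal D .
\end{equation}
Given \eqref{eq:ic}, every report, in $\mathcal D$ or not, receives an item of $\mathcal M(J)$ that is best for the reported channel. The menu does not depend on the report, so the precoder is strategy-proof.

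Note first that $V(h)\ge s(\theta/\delta)$ on $\mathcal D$. This holds by definition in Case B, and by Lemma~\ref{le:supp} in Case A. We now check \eqref{eq:ic} for each kind of item.

In Case A, and for type N in Case B2, Lemma~\ref{le:imit} gives $F\le\phi\le V^{\mathrm N}\le V$, with equality at $h_j$.

In Case B1, $F(h)\le\delta S_\infty/(\theta+\delta T_\infty)=s(\theta/\delta)\le V(h)$, with equality at $h_j$.

There remains type P in Case B2, with partner $k$. Put $\sigma=\|\Pi^\perp h\|$ and $y=|h^*a_j|^2/(1+L\sigma^2)$. By \eqref{eq:a}, $y\le\max\{e_j(h),C'/L\}$, and $C'/L\le\delta\|h\|^2$. By \eqref{eq:menu},
\[
F(h)\le\frac{S(\theta_j')y}{1+T(\theta_j')y}\le V_k^{\mathrm P}(h),
\]
with equality at $h_j$. This proves \eqref{eq:ic} if $h$ also leads to Case B with partner $k$. Otherwise some user $l\notin\{j,k\}$ is served when $j$ reports $h$. There are two possibilities.
\begin{itemize}
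\item If $\sigma\ge L^{-1/4}$, then $F(h)\le C'/\sqrt L\le s(\theta/\delta)\le V(h)$.
\item Let $\sigma<L^{-1/4}$. Since $t>\delta/\chi\ge1/C'$, the vector $u$ is within $O(L^{-1/4})$ of a combination of $u_j$ and $u_k$ with coefficients at most $C'$. The lists $R+h_j$ and $R+h_k$ are regular, so $[u_j,u_l]_R$ and $[u_k,u_l]_R$ are $O(\eta)$. Lemma~\ref{le:three} thus applies with $\xi=C'(\eta+L^{-1/4})$. It shows that $h$ is generic and that $\chi(\operatorname{span}\{u,u_k\})\le1-\omega/2$. As $\kappa$ is small compared with $\omega$,
\[
F(h)\le V_k^{\mathrm P}(h)\le s\bigl(\theta/(1-\omega/2)\bigr)\le V^{\mathrm N}(h)\le V(h),
\]
where the third inequality uses $V^{\mathrm N}(h)=s(\theta)+O(\kappa)$.
\end{itemize}
This proves \eqref{eq:ic}.

\emph{Performance.} By Lemma~\ref{le:reg}, under true reports all users are served with probability tending to one. In that case $\SINR_k=\gamma(\theta_k)+O(\kappa)$ for every $k$, and
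\[
\tr Q/M\le\rho_0+\varepsilon+O(\sqrt\kappa)+o(1).
\]
For all reports $\tr Q/M\le C_1$, so the same bound holds in the mean. Recall that $\rho_0<\rho$. The numbers $\varepsilon$ and $\kappa$, and the change made to $\gamma$ in the preparation, are arbitrarily small. Letting them tend to zero slowly with $M$ gives strategy-proof precoders that attain the original profile with power $\rho$. \hfill$\blacksquare$

\begin{remark}\label{rem:coin}
Cases B and C may exceed the power $\rho M$, on an event of vanishing probability. If users maximize their expected SINR, a coin toss avoids this. Add $\tr B_J\le(\rho_0+\eta)M$ to the regularity test. Take as the menu the closure of the Case A items together with $(0,0)$. A user served alone gets its best item. If two users are served, pick one with probability $1/2$, find its best item $(w,Q)$, and transmit $(\sqrt2w,Q+ww^*)$ to that user only. This doubles its SINR on every channel, so the expected SINR is that of the menu item. The power is now at most $(\rho+o(1))M$ for all reports.
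\end{remark}

\section{Numerical Results}\label{sec:num}
Consider one class with a common path loss $\vartheta$, and let $x=\rho/\vartheta$. Maximum-ratio transmission with fixed powers is strategy-proof, because a report affects only the user's own beam. Zero-forcing with fixed powers is strategy-proof, because the true report maximizes the signal and removes all interference. Their limiting SINRs are $x/(\beta(1+x))$ and, for $\beta\le1$, $(1/\beta-1)x$. The precoder of Theorem~\ref{th:free} attains the solution of $\gamma/x+\gamma/(1+\gamma)=1/\beta$, which is also the best common SINR with true CSI.

\begin{table}[h]
\centering
\caption{Limiting SINR (linear scale) of three strategy-proof precoders serving all users}\label{tab}
\begin{tabular}{cc|ccc}
$\beta$ & $x$ (dB) & Maximum ratio & Zero-forcing & Theorem~\ref{th:free}\\ \hline
0.9 & 0 & 0.56 & 0.11 & 0.70\\
0.9 & 10 & 1.01 & 1.11 & 3.39\\
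0.9 & 20 & 1.10 & 11.11 & 16.75\\ \hline
1 & 0 & 0.50 & 0 & 0.62\\
1 & 10 & 0.91 & 0 & 2.70\\
1 & 20 & 0.99 & 0 & 9.51
\end{tabular}
\end{table}

Table~\ref{tab} evaluates these formulas; it is not a simulation. At $\beta=0.9$ and $10$ dB, the SINR is three times that of the better classical rule. At $\beta=1$ it equals $(\sqrt{1+4x}-1)/2$ and grows without bound, while both classical rules stay below one.

\section{Conclusion}
We studied a base station that saves power and users who report their channels to raise their own SINR. In large Rayleigh-fading cells with linear precoding, true reporting can be made a dominant strategy with no loss in mean power, provided that each user's share of power and spatial resources is fixed in advance. With diffuse private path losses, this condition is also necessary.

Several questions remain open. The bounds of Theorem~\ref{th:power} need not meet when a schedule requires $I>\rho_-$. We give no rate of convergence, and the constants of the construction are not tuned for practical sizes. We obtain a per-slot power limit only with the coin toss of Remark~\ref{rem:coin}. Finally, the precoder deters individual selfishness but is not designed against coalitions or sabotage: one atypical report brings its sender no gain, yet it can switch off the other users.

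\end{document}
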